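\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact worst-case speed-accuracy trade-offs for scalar control through disjoint layers of pathways with diverse delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thick and thin axons of a nerve, like the reflex and planning layers of a brain, can report one disturbance at different times and with different precision. Nakahira, Liu, Sejnowski and Doyle gave the worst-case error of an integrator when each disturbance has a single pathway. We allow any number of noiseless pathways, with fixed alphabets and arbitrary integer delays. For an integrator with one unit disturbance, the minimax error is exactly $T+1/(M-1/N)$. Here $T$ is the least net delay (zero if negative), $M$ is the joint alphabet size of the pathways with delay at most $T$, and $N$ is that of the pathways with delay $T+1$. Later pathways contribute nothing, even at infinite rate, and neither does preview. For several disturbances served by disjoint layers, the errors add if none is previewed, or if all but one have neither preview nor late pathways. A two-layer example shows that this proviso cannot be dropped. For one unpreviewed disturbance and a pole $a$ with $0<|a|<MN$, the corresponding formula holds for every choice of late pathways exactly when $|a|\le N(M-\lfloor\sqrt M\rfloor)$.
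\end{abstract}

\noindent\textbf{Significance.} Counting bits suggests that a slow, accurate pathway should always improve on a fast, coarse one. In a standard scalar model of worst-case tracking, where each pathway carries at least one bit per step, this is false. When there is one disturbance, only the two earliest arrival times matter. The resulting formula helps to separate the benefits of diversity between layers from those of diversity within a layer.

\bigskip

A cyclist who hits a rock feels it through the handlebars and, somewhat later, sees how far the bike has been thrown. How much is the second report worth? It may be far more precise than the first, but the bike has met new bumps by the time it arrives.

Nakahira, Liu, Sejnowski and Doyle~\cite{dess} related the speed-accuracy trade-offs (SATs) of nerves to those of behavior. They modeled the tracking error as an integrator with a disturbance bounded by one. A loop with net delay $T$ and rate $R$ then has optimal worst-case error
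\begin{equation}\label{eq:one}
\max(0,T)+\frac{1}{2^R-1}.
\end{equation}
In their layered model, a reflex with rate $R_\ell$ and total delay $T_b$ rejects bumps of size $\epsilon$, while a planner with rate $R_h$ follows a trail that it sees in advance. The error is
\begin{equation}\label{eq:two}
\epsilon\Bigl(T_b+\frac{1}{2^{R_\ell}-1}\Bigr)+\frac{1}{2^{R_h}-1}.
\end{equation}
Their theory of diversity-enabled sweet spots rests on these formulas.

In both formulas each disturbance travels along one pathway. Two difficulties appear when it travels along several. First, messages overtake one another. A fast symbol must be useful both before and after the slow symbols sent with it have arrived, and the usual volume argument does not see this conflict. Second, a layer may accept a larger error now in return for a smaller one later, so different layers may take turns.

Here we resolve the first difficulty for a single disturbance acting on a stable or marginally stable scalar plant. We also give conditions under which taking turns is useless, and an example in which it helps. The result contains Eqs.~\ref{eq:one} and~\ref{eq:two} for integer alphabet sizes.

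\section*{Results}

\subsection*{A model with many pathways}

The error evolves as
\begin{equation}\label{eq:plant}
x(t+1)=ax(t)+\sum_{j=1}^n w_j(t)+u(t),\qquad x(0)=0,\qquad |w_j(t)|\le\epsilon_j,
\end{equation}
where $a\ne0$ and $\epsilon_j>0$. The plant of ref.~\cite{dess} has $a=1$.

\textit{Components.} There are finitely many pathways. At each time $t\ge0$, pathway $i$ delivers one of $2^{R_i}$ symbols, where $2^{R_i}\ge2$ is an integer. This symbol is an arbitrary function of the histories $w_j(0:t-T_{ij})$, $1\le j\le n$. The net delay $T_{ij}\in\mathbb Z\cup\{\infty\}$ is latency minus advance warning, and $T_{ij}=\infty$ means that $w_j$ is not sensed. Every disturbance is sensed by some pathway. The action $u(t)$ is an arbitrary function of all symbols delivered through time $t$. A \emph{design} is a choice of these deterministic, possibly time-varying functions. Its \emph{worst-case error} is $\sup_w\|x\|_\infty$.

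\textit{Layers.} Let $T_j=\max(0,\min_iT_{ij})$. With respect to $w_j$, pathway $i$ is
\[
\text{\emph{leading} if }T_{ij}\le T_j,\qquad
\text{\emph{following} if }T_{ij}=T_j+1,\qquad
\text{\emph{late} if }T_j+2\le T_{ij}<\infty.
\]
\emph{Layer $j$} consists of the leading and following pathways of $w_j$. We assume throughout that \emph{the layers are disjoint}, which is automatic for $n=1$. A late pathway of $w_j$ may belong to another layer, so layers may sense one another's disturbances. A pathway that belongs to no layer may have infinite rate. We call $w_j$ \emph{previewed} if some $T_{ij}$ is negative. Table~\ref{tab} defines the remaining parameters. We omit $j$ when only one layer is involved.

\begin{table}[h]
\centering
\caption{Parameters of layer $j$.}\label{tab}
\begin{tabular}{ll}
\toprule
Parameter & Description\\
\midrule
$\epsilon_j$ & Size of the disturbance\\
$T_j\ge0$ & Least net delay, or zero if that is negative\\
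$M_j\ge2$ & Product of $2^{R_i}$ over the leading pathways\\
$N_j\ge1$ & Product of $2^{R_i}$ over the following pathways ($1$ if there are none)\\
\bottomrule
\end{tabular}
\end{table}

Without preview, $x(t+1)$ is a function of the disturbances through time $t$. Delayed feedback from $x$ is then a special case of this model.

\subsection*{Connecting pathway and system SATs}

Define
\begin{equation}\label{eq:main}
E=\sum_{j=1}^n\epsilon_j\left\{\sum_{k=0}^{T_j-1}|a|^k+\frac{|a|^{T_j}}{M_j-|a|/N_j}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the layers are disjoint and that one of the following holds.
\begin{itemize}
\item[(i)] \emph{Delayed reaction.} No disturbance is previewed, and $|a|\le N_j(M_j-\lfloor\sqrt{M_j}\rfloor)$ for all $j$.
\item[(ii)] \emph{Advanced planning.} The disturbance $w_1$ may have preview and late pathways, and $|a|\le N_1$. For each $j\ge2$, $w_j$ has neither, and $|a|<M_jN_j$.
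\end{itemize}
Then the minimum worst-case error over all designs is $E$.
\end{theorem}

The proofs are in Materials and Methods. All the conditions on the pole hold when $|a|\le1$. Eq.~\ref{eq:two} is case (ii) with $a=1$, $n=2$ and one pathway for each disturbance. For an integrator with one unit disturbance, case (ii) covers every collection of pathways:
\begin{equation}\label{eq:bundle}
\min_{\text{designs}}\ \sup_{\|w\|_\infty\le1}\|x\|_\infty=T+\frac1{M-1/N}.
\end{equation}
A pathway that arrives one step behind the leading ones can lower the rate error from $1/(M-1)$ toward $1/M$. A pathway that arrives two steps behind cannot lower it at all, even by reporting the disturbance exactly.

\subsection*{When late signals and preview do help}

\begin{theorem}\label{thm:sharp}
In each of the following cases, some design has worst-case error strictly below $E$.
\begin{itemize}
\item[(a)] $n=1$, there is no preview, some pathway has net delay $T+2$, and $N(M-\lfloor\sqrt M\rfloor)<|a|<MN$.
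\item[(b)] $n=1$, every leading pathway has negative net delay, and $N\lceil M/2\rceil<|a|<MN$.
\item[(c)] $a=1$, $n=2$, $\epsilon_1=1$, and $\epsilon_2$ is sufficiently large. Each layer is a single one-bit pathway that senses only its own disturbance, and the first has net delay $-336$. Either the second has net delay $-1$, or it has net delay $T_2\ge0$ and a third one-bit pathway senses only $w_2$, with net delay $T_2+2$.
\end{itemize}
\end{theorem}

\textit{Unstable dynamics.} By part (a), the threshold in Theorem~\ref{thm:main}(i) is sharp for every $M$ and $N$. Up to the threshold, late pathways of unlimited rate are useless, and beyond it one late bit per step helps. By part (b), the condition $|a|\le N_1$ in case (ii) is sharp when $M_1=2$.

\textit{Interaction between layers.} Part (c) shows that neither restriction on $w_2$ in case (ii) can be removed, even for the integrator. In its second version, think of $w_1$ as the trail and $w_2$ as the bumps. If the preview of the trail is removed, Theorem~\ref{thm:main}(i) gives error $E$. If the late report of the bumps is removed, Theorem~\ref{thm:main}(ii) gives error $E$. Each resource is worthless alone, but together they lower the error. Preview lets the planner reduce its average error at the cost of fluctuations, and the late report lets the reflex fluctuate in the opposite direction. The gain in this example is small, and its constants are not optimized.

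\subsection*{Nerve composition}

In the spike-based model of ref.~\cite{dess}, a nerve with signaling delay $\tau$ and rate $R$ uses resources $\lambda=R/\tau$, proportional to its cross-section. A mixed nerve therefore uses $\sum_iR_i/\tau_i$.

\begin{corollary}\label{cor}
Let $a=1$ and $n=1$. Suppose that the signaling delays $\tau_i\ge2$ are integers, and that each net delay is $\tau_i$ plus a common integer offset. Then every collection of pathways is matched or outperformed by a single pathway that uses no more resources.
\end{corollary}

In this model, a nerve that rejects one persistent disturbance gains nothing by mixing axon sizes. This leaves intact the benefit of diversity \emph{between} layers found in ref.~\cite{dess}, where the disturbances come with different amounts of warning.

\section*{Discussion}

\subsection*{Comparison with earlier work}

\textit{One pathway for each disturbance.} The single-loop formula for a general pole goes back to Nakahira, Matni and Doyle~\cite{nmd}. It and its two-layer version are reviewed in refs.~\cite{sarma,mad}, and Li et al.~\cite{li} use related models to study internal feedback between fast and slow pathways. Theorem~\ref{thm:main} allows many pathways for each disturbance and late sensing across layers, and its converse covers arbitrary joint decoding. For net warning, the value given in ref.~\cite{mad} is $(2^R-|a|)^{-1}$. When the actuator may have memory, our results confirm this value for $|a|\le1$ and show that one step of preview beats it for $\lceil2^R/2\rceil<|a|<2^R$.

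\textit{Several pathways.} The strongest earlier converse known to us is the volume argument of data-rate theory~\cite{tm,nair}. For one unit disturbance and net delays $T_{i1}\ge0$, it gives the lower bound
\begin{equation}\label{eq:vol}
\sum_{h\ge0}|a|^h\,2^{-\sum_iR_i\max(0,\,h+1-T_{i1})}.
\end{equation}
We recall a series of this form from the treatment of non-uniform axons in refs.~\cite{acc,thesis}. We have not rechecked the hypotheses there, so we derive Eq.~\ref{eq:vol} below and compare only with this version.

Eq.~\ref{eq:vol} equals $E$ when there are no late pathways and $|a|<MN$. It is strictly smaller as soon as one is added. In the range of Theorem~\ref{thm:main}, it is therefore never tight when a late pathway is present. For $a=1$ and two one-bit pathways with delays $0$ and $2$, it gives $5/6$, whereas the optimum is $1$. For unstable plants the ratio is unbounded. Take $M=q^2$, $N=1$, $T=0$, $a=q^2-q$ and an infinite-rate pathway with delay $2$. Then Eq.~\ref{eq:vol} is less than $2/q^2$, whereas the optimum is $1/q$.

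\textit{Delayed side information.} For memoryless sources and average distortion, delayed side information does not lower the rate-distortion function~\cite{mw,sp}. Our source has memory and our criterion is the worst case. Here a lag of one step helps, and the value of a lag of two steps depends on the pole.

\textit{Borrowed tools.} The interval-splitting code in Lemma~\ref{lem:code}(a) is standard~\cite{tm,nair}. The choice of a history with the fewest compatible words in Lemma~\ref{lem:preview} follows the idea of magic words in symbolic dynamics~\cite{lm}. The corridor code used for Theorem~\ref{thm:sharp}(c) is due to Kolmogorov and Tikhomirov~\cite{kt}.

\subsection*{Assumptions and open cases}

\textit{Rates.} We use a fixed integer alphabet at each step, whereas ref.~\cite{dess} also evaluates its formulas at rates below one bit. Eq.~\ref{eq:one} itself does not extend to such average rates. With preview, the corridor code with $D=2$ attains error $2$ using one bit every two steps, although $(2^{1/2}-1)^{-1}>2$.

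\textit{Architecture and dynamics.} We do not determine the optimum for overlapping layers or in the cases of Theorem~\ref{thm:sharp}. With preview and $M\ge3$, the range $N<|a|\le N\lceil M/2\rceil$ is open. Noisy channels, vector plants and mean-square error are not treated.

\section*{Conclusions}

Under the hypotheses of Theorem~\ref{thm:main}, the pathways that carry a disturbance affect the optimal error through three numbers: the earliest delay, the rate available at that delay, and the rate added one step later. Slower signals can become valuable when the plant is sufficiently unstable, or when another layer has preview.

\section*{Materials and Methods}

\subsection*{Reduction to estimation}

Multiplying $x(t)$ by $(-1)^t$, and the inputs by $(-1)^{t+1}$, reverses the sign of $a$. We therefore assume $a>0$. Set $w_j(t)=0$ for $t<0$, and define
\[
v_j(t)=w_j(t-T_j)/\epsilon_j,\qquad z_j(t)=az_j(t-1)+v_j(t),\qquad z_j(-1)=0.
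\]
For $t\ge T_j$, the value $v_j(t)$ is free in $[-1,1]$. A symbol delivered at time $t$ depends on $v_j$ only through $v_j(0:t-1)$ if its pathway is following, and only through $v_j(0:t-2)$ if it is late. A leading pathway knows $v_j(0:t)$, and knows no more of $v_j$ unless there is preview. We combine the leading pathways of a layer into one $M_j$-ary symbol, and its following pathways into one $N_j$-ary symbol. Put
\[
\alpha_j=\frac a{N_j},\qquad B_j^*=\frac2{M_j-\alpha_j},\qquad \gamma_j=\epsilon_ja^{T_j},\qquad \Delta=\sum_j\epsilon_j\sum_{k=0}^{T_j-1}a^k,
\]
so that $E=\Delta+\frac12\sum_j\gamma_jB_j^*$. Solving Eq.~\ref{eq:plant} gives
\[
x(t+1)=\sum_j\gamma_jz_j(t)+\sum_j\sum_{k=0}^{T_j-1}a^kw_j(t-k)-y(t),\qquad y(t)=-\sum_{k=0}^ta^{t-k}u(k).
\]
Since $u(t)=ay(t-1)-y(t)$, the actuator can make $y(t)$ any function of the symbols delivered through $t$. Let $e(t)=\sup_w|x(t+1)|$. If these symbols locate each $z_j(t)$ within radius $\rho_j(t)$, it can achieve
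\begin{equation}\label{eq:up}
e(t)\le\Delta+\sum_j\gamma_j\rho_j(t).
\end{equation}
Conversely, suppose that two inputs $v,v'$ produce the same symbols through a time $t\ge\max_jT_j$. The values $w_j(t-k)$ with $0\le k<T_j$ have affected no symbol, so we may set them to $\epsilon_j$ in one input and $-\epsilon_j$ in the other. Hence
\begin{equation}\label{eq:low}
\sum_j\gamma_j\bigl(z_j(t)-z_j'(t)\bigr)\le2e(t)-2\Delta.
\end{equation}

Write $\mu$ for Lebesgue outer measure, so that encoders need not be measurable. Call $W_p=[p-1,p+1]$ the \emph{window} at $p$. Given $z(t-1)$, the next value $z(t)$ ranges over $W_{az(t-1)}$. If $X$ is nonempty and bounded, its windows cover both $X-1$ and $(\sup X-1,\sup X+1)$. Thus
\begin{equation}\label{eq:bm}
\mu\Bigl(\bigcup_{p\in X}W_p\Bigr)\ge\mu(X)+2.
\end{equation}

\textit{The volume argument.} Consider one unpreviewed disturbance and a time $t\ge T$. Let $Q_h$ be the product of the alphabet sizes of the pathways with net delay at most $T+h$. The symbols that arrive by time $t$ and whose latest input is $v(t-h)$ take at most $Q_h$ joint values. For $h=t-T,\dots,0$ in turn, fix the joint value that leaves the largest set of possible $z(t-h)$. By Eq.~\ref{eq:bm} and subadditivity, a set of outer measure $b$ is followed by one of outer measure at least $(ab+2)/Q_h$. So some symbol sequence is compatible with a set of values $z(t)$ of outer measure at least
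\begin{equation}\label{eq:b}
b(t)=2\sum_{h=0}^{t-T}\frac{a^h}{Q_0\cdots Q_h}.
\end{equation}
With Eq.~\ref{eq:low}, this proves Eq.~\ref{eq:vol}. Without late pathways, $Q_0=M$ and $Q_h=MN$ for $h\ge1$, so $b(t)\to B^*$ when $a<MN$.

\subsection*{Lower bound for delayed reaction}

\begin{lemma}\label{lem:cover}
Let $M\ge2$, let $q=\lfloor\sqrt M\rfloor$, and let $X\subset\mathbb R$ be nonempty and bounded. For each $p\in X$, color the window $W_p$ with $M$ colors. The coloring may depend on $p$. Suppose that, for each color, the points that receive it in at least one window form a set of diameter at most $d$, and those that receive it in any one window have outer measure at most $\beta$. If $\beta\le d$ and $q\beta<2$, then
\[
\mu(X)+2\le qd+(M-q)\beta.
\]
\end{lemma}

\begin{proof}
Enclose each color in a closed interval of length $d$, and number the colors in order of left endpoint. Mark the intervals whose numbers are multiples of $q+1$. There are $f=\lfloor M/(q+1)\rfloor\le q$ of them. The complement of their union consists of open intervals $G_0,\dots,G_f$, possibly empty or unbounded. Because the enclosing intervals have equal length, a color can occur in $G_k$ only if its number lies strictly between $k(q+1)$ and $(k+1)(q+1)$. Let $q_k\le q$ be the number of such colors. Then $\sum_kq_k=M-f$, and
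\[
\mu(W_p\cap G_k)\le q_k\beta<2
\]
for every $p\in X$. By continuity in $p$, this also holds on the closure $\bar X$.

Let $p^*=\max\bar X$ and $S=(\bar X-1)\cup W_{p^*}$, so that $\mu(S)\ge\mu(X)+2$. We claim that, for $s\in S\cap G_k$, the set $S\cap G_k\cap[s,\infty)$ lies in one window $W_p$ with $p\in\bar X$. If $s\ge p^*-1$, take $p=p^*$. Otherwise $s+1\in\bar X$. The window $[s,s+2]$ begins in $G_k$ and cannot lie entirely in it, so it contains $G_k\cap[s,\infty)$. This proves the claim.

Letting $s$ approach $\inf(S\cap G_k)$ gives $\mu(S\cap G_k)\le q_k\beta$. Therefore
\[
\mu(S)\le fd+(M-f)\beta\le qd+(M-q)\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Fix a design. For each $t\ge t_0=\max_jT_j+2$, we construct a family of input histories through time $t-1$ with three properties.
\begin{enumerate}
\item All members agree through time $t-2$.
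\item The vector $(z_j(t-1))_j$ ranges over a product of nonempty sets $A_j$, with $\mu(A_j)\ge B_j(t)/N_j$ for numbers $B_j(t)\in[0,B_j^*]$.
\item All members produce the same symbols through time $t-1$, and the same following symbols at time $t$.
\end{enumerate}
At $t_0$, take the zero history alone and $B_j(t_0)=0$.

Given such a family, the pathways in no layer deliver fixed symbols at time $t$. Since the layers are disjoint, the leading symbol of layer $j$ at time $t$ is a function of $z_j(t-1)$ and $z_j(t)$ alone. It colors the windows at the points of $aA_j$. Let $d_j(t)$ be the largest diameter of a color. Let $\beta_j\le d_j(t)$ be the supremum of the outer measure of one color in one window, and note that $\beta_j\ge2/M_j$. Pairs of points with equal colors can be chosen independently in the different layers, so Eq.~\ref{eq:low} gives
\begin{equation}\label{eq:sumd}
\sum_j\gamma_jd_j(t)\le2e(t)-2\Delta.
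\end{equation}

Fix $j$ and drop the index. With $q=\lfloor\sqrt M\rfloor$, the hypothesis reads $\alpha\le M-q$, so $qB^*\le2$. We claim that
\begin{equation}\label{eq:step}
\alpha B(t)+2\le q\,d(t)+(M-q)\min(\beta,B^*).
\end{equation}
If $\beta<B^*$, this follows from Lemma~\ref{lem:cover}. Otherwise $d(t)\ge B^*$, and the right side is at least $MB^*=\alpha B^*+2$.

Choose $B(t+1)\ge0$ strictly below $\min(\beta,B^*)$ and within $2^{-t}$ of it. Then choose a window, and a color class in that window of outer measure greater than $B(t+1)$. Doing this in every layer fixes all inputs through $t-1$ and all symbols through $t$. The following symbol of layer $j$ at time $t+1$ is now a function of $z_j(t)$ alone. One of its $N_j$ values retains at least a fraction $1/N_j$ of the outer measure of the chosen class. These subsets form the next family.

Sum Eq.~\ref{eq:step} over $t_0\le t<t_0+H$. Using $0\le B(t)\le B^*$ and $M-q-\alpha\ge0$, we obtain
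\[
q\sum_td(t)\ge2H-(M-q-\alpha)\sum_tB(t)-O(1)\ge HqB^*-O(1).
\]
This holds in every layer. By Eq.~\ref{eq:sumd}, $\sum_te(t)\ge HE-O(1)$, and hence $\sup_te(t)\ge E$.
\end{proof}

\subsection*{Lower bound for advanced planning}

With preview, the leading symbol depends on future inputs and no longer colors a window. We instead keep track of all symbol sequences that are compatible with a history.

\begin{lemma}\label{lem:preview}
Consider one layer with $\alpha\le1$, and let $0\le d<B^*$. Let the leading symbols be arbitrary functions of the entire sequence $v$, and let the following symbol $\tilde s(t)$ be a function of $v(0:t-1)$. Then, for infinitely many $t$, there are two sequences that agree through $t-2$, produce the same leading and following symbols through $t$, and satisfy $|z(t)-z'(t)|>d$.
\end{lemma}

\begin{proof}
Suppose that no such pair exists for any $t\ge t_0$, where $t_0\ge T+2$. For each such $t$, each word $\sigma$ of $t+1$ leading symbols, and each value of $(v(0:t-2),\tilde s(t))$, choose a closed interval
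\[
I_t\bigl(\sigma;v(0:t-2),\tilde s(t)\bigr)
\]
of length $d$ that contains all compatible values of $z(t)$. If there are none, choose it arbitrarily. Call $\sigma$ \emph{live} for a history $v(0:t)$ if
\[
z(k)\in I_k\bigl(\sigma(0:k);v(0:k-2),\tilde s(k)\bigr)\qquad\text{for }t_0\le k\le t.
\]
Every history has a live word, namely the word sent for any one of its continuations. Let $K\ge1$ be the least number of live words over all histories and all $t\ge t_0$.

A \emph{family of width $B$} at time $t>t_0$ is a nonempty set of histories $v(0:t-1)$ that share $v(0:t-2)$, share $\tilde s(t)$, and have the same set of exactly $K$ live words. We require that their values $z(t-1)$ form a set $A$ with $\mu(A)\ge B/N$. A single history attaining the minimum $K$ is a family of width $0$. Put
\[
\kappa=1-(M-\alpha)d/2>0.
\]
We show that a family of width $B\in[0,d]$ yields, at the next time, a family of some width $B'\in[B+\kappa,d]$. Iterating this gives a contradiction.

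The $K$ live words have $MK$ extensions by one symbol. Their intervals $I_t$ are the same for all members of the family. Number them $1,\dots,MK$ in order of left endpoint. When a member is continued to a value $z(t)$, its live words are exactly the extensions whose intervals contain $z(t)$. By the minimality of $K$, every point of
\[
U=\bigcup_{p\in aA}W_p
\]
lies in at least $K$ intervals. The intervals have equal length, so those containing a given point have consecutive numbers. It follows that the intervals numbered $K,2K,\dots,MK$ cover $U$.

Let $c$ be the right endpoint of interval $(M-1)K$. A point of interval $MK$ that is at most $c$ also lies in interval $(M-1)K$. Thus $U\cap(-\infty,c]$ is covered by $M-1$ intervals. By Eq.~\ref{eq:bm}, the set $V=U\cap(c,\infty)$ satisfies
\[
\mu(V)\ge\alpha B+2-(M-1)d=B+2\kappa+(1-\alpha)(d-B)\ge B+2\kappa.
\]
A point of $V$ lies in none of the first $(M-1)K$ intervals, so it lies in all of the last $K$. Hence all continuations ending in $V$ have the same $K$ live words, and $V$ has diameter at most $d$.

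Let $p^*=\sup aA$. Since $\sup V=p^*+1$ and $d<B^*\le2$, we have $V\subset[p^*-1,p^*+1]$. Fix a member of the family with $az(t-1)\ge p^*-\kappa$. Its window contains all of $V$ except a set of measure at most $\kappa$. The part of $V$ in this window therefore has measure $B'\in[B+\kappa,d]$. Split this part according to $\tilde s(t+1)$, and keep a piece of outer measure at least $B'/N$. The corresponding histories form a family of width $B'$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Suppose that $\sup_te(t)<E$. For $j\ge2$, only layer $j$ senses $w_j$. In particular, the symbols of layer 1 depend on $v_1$ alone.

Fix a large $t$. Take sequences $v_1,v_1'$ that agree through $t-2$ and produce the same layer-1 symbols through $t$. No pathway outside layer 1 can distinguish them by time $t$. With their common past fixed, the symbols of layer $j\ge2$ through time $t$ depend on $v_j$ alone. Eq.~\ref{eq:b} supplies a set of indistinguishable values $z_j(t)$ of diameter at least $b_j(t)$. Here $b_j(t)\to B_j^*$, and $b_j(t)$ does not depend on $v_1$. Choosing pairs independently in these sets and applying Eq.~\ref{eq:low}, we get
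\[
\gamma_1|z_1(t)-z_1'(t)|\le2e(t)-2\Delta-\sum_{j\ge2}\gamma_jb_j(t).
\]
For all large $t$, the right side is at most $\gamma_1d$ for a fixed $d\in[0,B_1^*)$. This contradicts Lemma~\ref{lem:preview}.
\end{proof}

\subsection*{Codes}

\begin{lemma}\label{lem:code}
Consider one layer and an integer $g\ge1$. Let $B(t)>0$ for $t\ge-1$, let $\delta(t)\ge0$, and suppose that
\begin{equation}\label{eq:rec}
\alpha B(t-1)+2=MB(t)+g\delta(t)\qquad(t\ge0).
\end{equation}
Then the actuator can locate $z(t)$ within radius $(B(t)+\delta(t))/2$ at every time $t$, in each of these cases.
\begin{itemize}
\item[(a)] $\delta\equiv0$.
\item[(b)] An additional one-bit pathway has net delay $T+2$. For some integer $q$ with $gq\le M$, we have $0<\delta(t)\le qB(t)-2$ for all $t$.
\item[(c)] The leading pathways know $v(0:t+1)$ at time $t$, $2g\le M$, and $0<a\delta(t)\le2$ for all $t$.
\end{itemize}
\end{lemma}

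\begin{proof}
We maintain an interval $J_t$ of length $\alpha B(t-1)+2$ that contains $z(t)$ and is known to the actuator at time $t$. The interval $J_0$ is centered at zero. Inside $J_t$ we place $M$ cells of length $B(t)$, each divided into $N$ equal parts. The leading symbol at time $t$ names a cell. The following symbol at time $t+1$ names a part $C$ of that cell. We then set $J_{t+1}=aC+[-1,1]$, which has the required length. Ties are broken by fixed rules, and we write $B,\delta$ for $B(t),\delta(t)$.

(a) The cells tile $J_t$, and the encoders name the cell and the part that contain $z(t)$. Both are functions of $v(0:t)$, as required.

(b) Tile $J_t$ with $g$ consecutive groups of length $qB+\delta$, followed by $M-gq$ single cells. Each group holds $q$ adjacent cells, pushed either to its left end or to its right end. We use two patterns: odd groups left and even groups right, or the reverse.

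Inductively, $J_t$ contains the whole window $W=W_{az(t-1)}$. We claim that the cells of one pattern cover $W$. A group is longer than $2$, so $W$ meets at most two groups. If it meets two, it contains their common endpoint. The pattern that pushes both toward this endpoint then works, because $qB\ge2$. If it meets only one, it cannot meet both the piece uncovered by a left push and the piece uncovered by a right push, since points of those pieces are more than $qB-\delta\ge2$ apart. If it meets none, either pattern works. This proves the claim.

The chosen pattern is a function of $v(0:t-1)$, so the additional pathway can deliver it at time $t+1$. The encoders name the cell and the part that contain $z(t)$ in this pattern. At time $t$ the actuator does not know the pattern, but the two positions of the named cell lie in one interval of length $B+\delta$. At time $t+1$ it knows $C$ exactly. Since $z(t)\in C$, the interval $J_{t+1}$ contains the next window.

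(c) Tile $J_t$ with $g$ pairs of cells and $M-2g$ single cells, leaving an open gap of length $\delta$ between the two cells of each pair. In each paired cell, number the parts outward from the gap. If $z(t)$ lies in a cell, proceed as in (a).

If $z(t)$ lies in a gap $(p,p+\delta)$, the following symbol names part 1. The two candidates for $J_{t+1}$ then contain $W_{ap}$ and $W_{a(p+\delta)}$, respectively. Since $a\delta\le2$, one of them contains $z(t+1)$. The leading symbol, which may depend on $z(t+1)$, names the corresponding cell. In all cases, $z(t)$ lies in the named cell or its adjoining gap, which together have length at most $B+\delta$. By induction $J_t$ is a function of $v(0:t)$. So is the number of the part, as the following pathways require.
\end{proof}

Lemma~\ref{lem:code}(a) with $B\equiv B_j^*$ in each layer, together with Eq.~\ref{eq:up}, gives error at most $E$. This completes the proof of Theorem~\ref{thm:main}.

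\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) and (b)]
Take a small constant $\delta>0$ and $B=(2-g\delta)/(M-\alpha)$. Then Eq.~\ref{eq:rec} holds, and
\[
B+\delta=B^*-\delta\Bigl(\frac g{M-\alpha}-1\Bigr)<B^*\qquad\text{if }M-g<\alpha<M.
\]
For (a), apply Lemma~\ref{lem:code}(b) with $g=q=\lfloor\sqrt M\rfloor$. Its condition holds for small $\delta$ because $qB^*>2$. For (b), apply Lemma~\ref{lem:code}(c) with $g=\lfloor M/2\rfloor$. Eq.~\ref{eq:up} finishes both proofs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
\textit{The corridor code.} Extend $z_1$ to real times by linear interpolation, so that it is 1-Lipschitz. Suppose that $|z_1(s)-c|\le D$. One bit selects $c'=c\pm D$ such that $|z_1(s+D)-c'|\le D$. The line from $(s,c)$ to $(s+D,c')$ has slope $\pm1$. Its difference from $z_1$ is therefore monotone, and has absolute value at most $D$ throughout $[s,s+D]$. Repeating this step tracks $z_1$ within radius $D$, using one bit per $D$ time units.

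\textit{A cycle with mean radius below one.} Let $D=1.02$ and $P=168$. A cycle lasts $P$ steps and starts from an estimate, at the preceding time, of radius at most $D$. Its first $153$ steps use the corridor code, which takes $150$ bits. Each of the last $15$ steps divides the current uncertainty interval into $m$ equal pieces, so that the radius changes by $\rho\mapsto(\rho+1)/m$. Here $m$ runs five times through $3,2,2$. Since $12^5<2^{18}$, the whole cycle is described by $168$ bits.

Started from $10/11$, the last $15$ radii would repeat $7/11,\,9/11,\,10/11$. They start instead from $D$, and the excess $D-10/11$ is at least halved at each step. The final radius is thus below $D$, so the cycle can be repeated. The radii in one cycle sum to at most
\[
153D+\frac{130}{11}+\Bigl(D-\frac{10}{11}\Bigr)<167.99<P.
\]
Their mean $\bar\rho$ is therefore less than $1$.

\textit{Timing.} Before the first cycle, run the corridor code from time $-1$ to time $51P-1$. This takes $50P$ bits. Deliver the $i$th bit at time $i-1$. It depends on inputs at most $P$ steps ahead. At time $t$ the actuator needs only the first $\lceil(t+1)/D\rceil\le t+1$ bits, and these have arrived. From time $50P$ on, deliver the $P$ bits of each cycle during the $P$ steps that precede it. This requires fewer than $2P=336$ steps of preview. The resulting radii $\rho_1(t)$ are eventually periodic with mean $\bar\rho$, so the sums
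\[
S(t)=\sum_{k=0}^t\bigl(\rho_1(k)-\bar\rho\bigr),\qquad S(-1)=0,
\]
are bounded.

\textit{Cancelling the fluctuations.} In layer 2 we have $M=2$ and $\alpha=1$. Take $g=1$, $q=2$, and
\[
B(t)=\frac74+\frac{2S(t)}{\epsilon_2},\qquad\delta(t)=B(t-1)+2-2B(t).
\]
Eq.~\ref{eq:rec} holds. As $\epsilon_2\to\infty$, $B(t)\to7/4$ and $\delta(t)\to1/4$ uniformly in $t$. For large $\epsilon_2$, the numerical conditions in both (b) and (c) of Lemma~\ref{lem:code} are therefore met. Either the late bit or one step of preview gives
\[
\rho_2(t)=\frac{B(t-1)+2-B(t)}2=1-\frac{\rho_1(t)-\bar\rho}{\epsilon_2}.
\]
By Eq.~\ref{eq:up}, $e(t)\le\epsilon_2(T_2+1)+\bar\rho$ for all $t$, whereas $E=\epsilon_2(T_2+1)+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\tau\ge2$ be the signaling delay that corresponds to net delay $T$. The leading pathways have $\tau_i\le\tau$, so they use resources at least $(\log_2M)/\tau$. If $N=1$, one $M$-ary pathway with signaling delay $\tau$ has the same error, by Eq.~\ref{eq:bundle}. If $N\ge2$, the following pathways use at least $1/(\tau+1)$. This exceeds $\log_2(1+1/M)/\tau$, because $\log_2(3/2)<2/3$. One $(M+1)$-ary pathway with signaling delay $\tau$ is then affordable. Its normalized error is $T+1/M<T+1/(M-1/N)$.
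\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{dess} Y. Nakahira, Q. Liu, T. J. Sejnowski, J. C. Doyle, Diversity-enabled sweet spots in layered architectures and speed-accuracy trade-offs in sensorimotor control. \textit{Proc. Natl. Acad. Sci. USA} 118, e1916367118 (2021); arXiv:1909.08601.
\bibitem{nmd} Y. Nakahira, N. Matni, J. C. Doyle, Hard limits on robust control over delayed and quantized communication channels with applications to sensorimotor control. \textit{Proc. IEEE Conf. Decision and Control}, 7522--7529 (2015).
\bibitem{sarma} A. A. Sarma et al., Internal feedback in biological control: Architectures and examples. arXiv:2110.05029 (2021).
\bibitem{mad} N. Matni, A. D. Ames, J. C. Doyle, Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185 (2024).
\bibitem{li} J. S. Li, A. A. Sarma, T. J. Sejnowski, J. C. Doyle, Internal feedback in the cortical perception-action loop enables fast and accurate behavior. arXiv:2211.05922 (2022).
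\bibitem{tm} S. Tatikonda, S. Mitter, Control under communication constraints. \textit{IEEE Trans. Automat. Control} 49, 1056--1068 (2004).
\bibitem{nair} G. N. Nair, F. Fagnani, S. Zampieri, R. J. Evans, Feedback control under data rate constraints: An overview. \textit{Proc. IEEE} 95, 108--137 (2007).
\bibitem{acc} Y. Nakahira, Q. Liu, N. Bernat, T. J. Sejnowski, J. C. Doyle, Theoretical foundations for layered architectures and speed-accuracy tradeoffs in sensorimotor control. \textit{Proc. American Control Conf.} (2019).
\bibitem{thesis} Y. Nakahira, \textit{Connecting the Speed-Accuracy Trade-Offs in Sensorimotor Control and Neurophysiology Reveals Diversity Sweet Spots in Layered Control Architectures}. PhD thesis, California Institute of Technology (2019).
\bibitem{mw} E. Martinian, G. W. Wornell, Source coding with fixed lag side information. arXiv:cs/0410008 (2004).
\bibitem{sp} O. Simeone, H. H. Permuter, Source coding when the side information may be delayed. arXiv:1109.1293 (2011).
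\bibitem{lm} D. Lind, B. Marcus, \textit{An Introduction to Symbolic Dynamics and Coding}, ch.~9 (Cambridge University Press, 1995).
\bibitem{kt} A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \textit{Uspekhi Mat. Nauk} 14(2), 3--86 (1959).
\end{thebibliography}

\end{document}
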